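# Model selection from steady-state snapshots: a cube-root law for weakly coupled random Ising networks at zero field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dettmer, Nguyen and Berg found numerically that independent samples of a steady state can distinguish sequential, parallel and equilibrium Ising dynamics. We determine how the required number of samples grows with the number of spins $N$, for Gaussian couplings of weak, unknown strength $\beta$ and zero external fields. For $\beta\le1/4$ and up to $N^{1/3-\varepsilon}$ samples, the law of the data, averaged over the couplings, depends asymptotically on the spin-glass susceptibility alone. Each new sample is distributed as in a Hopfield model that stores the earlier ones. At matched susceptibility, no procedure identifies the dynamics better than guessing as $N\to\infty$. Conversely, for sufficiently small $\beta$, a statistic built from triples of samples identifies all three dynamics from $M\gg N^{1/3}$ samples.

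---

Many experiments record unrelated snapshots of a network and give no access to its trajectory. Before fitting a model to such data, one has to decide what kind of dynamics produced them. Dettmer, Nguyen and Berg [1] posed this model selection problem for the Ising model and solved it numerically for ten spins, using $10^{11}$ samples. Subsequent work extended parameter inference from snapshots to other Markov processes [2]. On special lattices, irreversible dynamics can have an exactly Boltzmann steady state [3], but those examples say nothing about typical networks. We ask how far the number of samples can be reduced, by any method, for large random networks. Our key result is a lower bound of $N^{1/3-\varepsilon}$ at weak coupling and zero field, together with a test that attains the exponent. We know of no earlier bound on the sample size for this problem.

We use the three dynamics compared in [1]. An update sets spin $i$ to $\pm1$ with probability $(1\pm\tanh\theta_i)/2$, where $\theta_i=\sum_jJ_{ij}s_j$. The couplings are centred Gaussians of variance $\beta^2/N$, and $J_{ii}=0$.

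- In the *sequential* model, all couplings are independent and one randomly chosen spin is updated at a time.
- In the *parallel* model, all couplings are independent and all spins are updated at once.
- In the *equilibrium* model, updates are sequential and $J_{ij}=J_{ji}$.

One matrix $J$ is drawn, and we observe $M$ independent samples $s^1,\dots,s^M$ of its steady state. Their joint law, averaged over $J$, is denoted $\mathcal P_M$.

A counting argument sets the scale for reconstructing $J$. The data contain at most $MN$ bits. By the Gaussian rate-distortion bound, any estimate of an asymmetric $J$ therefore has relative mean squared error at least $4^{-M/(N-1)}$, so reconstruction needs at least of order $N$ samples. Model selection asks for fewer than two bits, and counting gives no useful bound.

***A universal law for few snapshots.*** For $\chi\ge1$, let $\mathcal H_M^\chi$ be the following process. The first configuration is uniform. Each further one is drawn from a Hopfield model [4] whose patterns are its predecessors,

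$$
p(s\,|\,s^1,\dots,s^m)\propto\exp\Big\{\frac a{2N}\sum_{b=1}^m(s\cdot s^b)^2\Big\},\qquad a=1-\frac1\chi . \tag{1}
$$

Put $\gamma=\mathbb E\,\mathrm{sech}^2(\beta Z)$ for a standard Gaussian $Z$, and $g=\beta\gamma$. To the three dynamics we assign

$$
\chi_{\rm eq}=\frac1{1-\beta^2},\qquad \chi_{\rm par}=\frac1{1-g^4},\qquad
\chi_{\rm seq}=\sum_{l,l'\ge0}g^{2(l+l')}\big[\mathbb E\,c_\infty(\Gamma_l-\Gamma'_{l'})\big]^2. \tag{2}
$$

Here $\Gamma_l$ and $\Gamma'_{l'}$ are independent sums of $l$ and $l'$ unit exponential variables. The function $c_\infty$ is the mean-field autocorrelation [5]: that of a spin updated at unit rate in a stationary Gaussian field of covariance $\beta^2c_\infty$. In each case $\chi$ is the spin-glass susceptibility $\lim\mathbb E\operatorname{tr}C^2$, where $C_{ij}=\langle s_is_j\rangle$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

**Theorem 1.** *Fix one of the three zero-field models, $0<\beta\le1/4$ and $\varepsilon>0$. With $\chi$ given by (2), uniformly in $M\le N^{1/3}$,*

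$$
\|\mathcal P_M-\mathcal H^\chi_M\|_{\rm TV}=O\big(N^{\varepsilon}\sqrt{M^3/N}\big).
$$

The three functions in (2) are continuous in $\beta$, exceed $1$, and tend to $1$ as $\beta\to0$. Every $\chi>1$ close enough to $1$ is therefore attained by all three models.

**Corollary.** *Choose coupling strengths in $(0,1/4]$ that give the three models the same $\chi$. If $M\le N^{1/3-\varepsilon}$, every rule for selecting the dynamics has success probability at most $1/3+o(1)$, averaged over the three models. For any two matched models, the bound is $1/2+o(1)$.*

This holds for an observer who knows the candidate ensembles and has unlimited computing time. It applies to correlations of every order and to the full likelihood.

***Overlaps of unobserved histories.*** Out of equilibrium, the probability of a snapshot has no usable closed form. We therefore attach to each snapshot its history over a time of order $\log N$, whose probability is explicit. A cavity argument expresses the conditional mean of one observed spin through overlaps between these hidden histories.

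The main step is to find the conditional means of the hidden overlaps given all the snapshots. They obey a closed system of linear equations, whose solution is a multiple of the observed overlap $s^b\cdot s^d/N$. The update rule affects only this multiple, and the result is the local field of (1). The complete proof is in the Supplemental Material.

***Model selection.*** The dynamics first shows in triples of snapshots. Let $U_2$ be the average of $(s^b\cdot s^d)^2/N$ over distinct pairs. Let $U_3$ be the average of $(s^b\cdot s^d)(s^d\cdot s^e)(s^e\cdot s^b)/N$ over distinct triples. Define

$$
\Lambda=\frac{U_3-U_2^3}{(U_2-1)^3}. \tag{3}
$$

**Theorem 2.** *There is an absolute constant $\beta_1\in(0,1/4]$ with the following property. Fix one of the three zero-field models and $0<\beta\le\beta_1$, and let $M/N^{1/3}\to\infty$. Up to an error tending to zero in probability,*

$$
\Lambda=\begin{cases}-\tfrac34+O(\beta)&\text{sequential},\\ 0&\text{equilibrium},\\ \beta^{-6}\,(1+O(\beta^2))&\text{parallel}.\end{cases}
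$$

*The rule that selects sequential dynamics if $\Lambda<-3/8$, parallel dynamics if $\Lambda>1$, and equilibrium otherwise is correct with probability tending to one.*

The rule needs no knowledge of $\beta$ and fits no couplings. The three-point spin correlations used in [1] vanish at zero field. Statistic (3) instead measures the spectrum of $C$, and it relies on the couplings being Gaussian.

The scale $M^3\sim N$ and the use of triangles come from the transition between Wishart and Gaussian matrices, found by Bubeck, Ding, Eldan and Rácz and by Jiang and Li [6]. Bubeck and Ganguly treated that transition with the chain rule for entropy [7], which we also use. Those results concern Gram matrices of vectors with independent coordinates. Theorem 1 concerns the entire array of interacting spins. In Theorem 2 we split the response into a linear part and a residual, as is done for random rate networks [8].

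To conclude, for weakly coupled Gaussian networks at zero field, the sample exponent of model selection is exactly $1/3$. The type of dynamics can thus be recognised long before the couplings can be estimated. The factor $N^\varepsilon$, strong couplings, and the nonzero fields simulated in [1] are not settled here.

---

# Supplemental Material

Throughout, $0<\beta\le1/4$ and $N$ is large. Brackets $\langle\cdot\rangle$ denote averages at fixed couplings, and $\mathbb E$ includes the couplings. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

We write $X\prec A$, or $X=O_\prec(A)$, if $\|X\|_{L^p}=O(N^\varepsilon A)$ for all $p$ and $\varepsilon>0$, uniformly in sites, times and other indices. Such bounds survive products, and maxima over polynomially many variables. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, and negligible additive terms are omitted. With this convention, $X\prec A$ implies $\mathbb E|X|Y\prec A\,\mathbb EY$ for any $Y\ge0$ with polynomially bounded moments.

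Call $J$ *good* if $\|J\|\le2.05\beta$, all rows and columns have norm at most $1.05\beta$, and all $|J_{ij}|\le N^{-1/4}$. The complement has negligible probability, so we assume $J$ good whenever we condition on it. We run the sequential dynamics with an independent rate-one Poisson clock at each site, which does not change its steady state.

## I. Relaxation and concentration at fixed couplings

Let $s^{(j)}$ be $s$ with spin $j$ flipped, and $\partial_jf=s_j[f(s)-f(s^{(j)})]/2$. Put $\bar s_i=\tanh\theta_i$, $K_{ij}=\partial_j\bar s_i$ and $\tilde K_{ij}=K_{ij}\cosh\theta_i$. Since $|\tanh''|\le\mathrm{sech}$,

$$|\tilde K_{ij}-J_{ij}\,\mathrm{sech}\,\theta_i|\le J_{ij}^2e^{2|J_{ij}|}.$$

The Schur test then gives, for good $J$ and every $s$,

$$
\|K\|\le\|\tilde K\|\le2.4\beta\le0.6,\qquad \sum_i\tilde K_{ij}^2\le0.07. \tag{S1}
$$

**Lemma 1.** *For good $J$, the semigroup $\mathsf P_t$ of either update rule satisfies $|\partial\mathsf P_tf|^2\le e^{-t/2}\,\mathsf P_t|\partial f|^2$. The steady state, and the law at any time from a uniform start, satisfy $\operatorname{Var}f\le9\langle|\partial f|^2\rangle$.*

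*Proof.* We use the method of Bakry and Émery [9]. The sequential generator is $\mathcal Lf=\sum_i(\bar s_i-s_i)\partial_if$, and

$$\partial_j\mathcal Lf=\mathcal L\partial_jf-\partial_jf+\sum_iK_{ij}(\partial_if-2s_j\partial_i\partial_jf).$$

Also, $\mathcal Lh^2-2h\mathcal Lh=\sum_i2(1-s_i\bar s_i)(\partial_ih)^2$ lies between $\sum_i\mathrm{sech}^2\theta_i\,(\partial_ih)^2$ and $4|\partial h|^2$. For $f_t=\mathsf P_tf$, completing the square in each $\partial_i\partial_jf_t$ gives

$$\Big(\frac d{dt}-\mathcal L\Big)|\partial f_t|^2\le(-2+2\cdot0.6+4\cdot0.07)\,|\partial f_t|^2\le-\tfrac12|\partial f_t|^2 .$$

The maximum principle gives the gradient bound.

For parallel updates, let $\hat f(A)$ be the coefficients of $f$ in the orthonormal product basis of the measure $\mathsf P_1(s,\cdot)$. Then

$$\mathsf P_1f(s^{(j)})-\mathsf P_1f(s)=\sum_{A\ne\emptyset}\hat f(A)\prod_{i\in A}(-2s_j\tilde K_{ij}).$$

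Write $A=B\cup\{i\}$ with $i=\min A$, and apply Cauchy–Schwarz to the sum over $B$:

$$(\partial_j\mathsf P_1f)^2\le\prod_l(1+4\tilde K_{lj}^2)\sum_B\Big(\sum_{i<\min B}\hat f(B\cup\{i\})\tilde K_{ij}\Big)^2 .$$

Summing over $j$ gives $|\partial\mathsf P_1f|^2\le0.36\,e^{0.28}\operatorname{Var}_{\mathsf P_1(s,\cdot)}f\le e^{-1/2}\mathsf P_1|\partial f|^2$, which iterates.

Finally, decompose $\operatorname{Var}f(s(t))$ along the martingale $\mathsf P_{t-u}f(s(u))$. This gives the constant $1+4\int_0^\infty e^{-u/2}du=9$ for sequential updates and $\sum_{u\ge0}e^{-u/2}<9$ for parallel updates. Letting $t\to\infty$ covers the steady state. ∎

Set $T=\lceil20\log N\rceil$. By the gradient bound, the law at time $T$ is within $O(N^{-3})$ of the steady state in total variation. For the two asymmetric models, we may thus replace each snapshot by the endpoint of a *run* on $[0,T]$ from a uniform start.

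If $\sup|\partial f|\le1$, Lemma 1 gives $\operatorname{Var}e^{\lambda f/2}\le9\lambda^2\langle e^{\lambda f}\rangle$ for $|\lambda|\le1$. The standard iteration [10] then bounds every moment of $f-\langle f\rangle$ by a constant.

An *event* $e$ is an update of one site, at time $t_e$ and with field $\theta_e$. For any spin path $x$, let $x(e)$ be its value just before $t_e$. Put

$$u_e=(\text{new spin value})-\tanh\theta_e,\qquad D_e=\mathrm{sech}^2\theta_e .$$

In time order, with ties broken arbitrarily, $u_e$ and $u_e^2-D_e$ are bounded martingale differences. Each site has $n\prec1$ events.

Call a random vector $y$ *isotropic* if, conditionally on $J$, we have $w\cdot y\prec|w|$ for every fixed $w$. We use the following facts.

- The vectors $s(t)$, $\theta(t)$, $\bar s(t)$ and their averages over $t$ are isotropic, by the moment bound and spin-flip symmetry. Summing $p$th moments over events gives $\sup_t|w\cdot s(t)|\prec|w|$, and so $\theta_e\prec1$.
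- The vector whose $j$th entry is a sum of $u_e$ over the events of site $j$, with bounded predictable weights, is isotropic by Burkholder's inequality.
- Adding a vector of norm $O_\prec(1)$ preserves isotropy.
- If a matrix $A$ is independent of an isotropic $y$ given $J$, then $|Ay|=O_\prec(1)\|A\|_F$.

## II. A single spin in a single run

Sections II–IV concern the two asymmetric models.

The *path* $x_i$ of site $i$ lists its initial value, update times and outcomes. Its *record* $z_i$ adds the fields at its events and the final field $\theta_i(T)$. We count the latter as a dummy event, with $x(e)=x(T)$ and $u_e=D_e=0$. Relative to a reference law independent of $J$, a run has density

$$L=\prod_i\ell(z_i),\qquad \ell(z)=\prod_{\text{updates }e}\big(1+x(t_e)\tanh\theta_e\big).$$

Note that $\partial\log\ell/\partial\theta_e=u_e$ and $\partial u_e/\partial\theta_e=-D_e$. For a record $z$ and a path $x'$, define

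$$k(z,x')=\beta\sum_{e\in z}u_e\,x'(e).$$

A function $F(z)$ is *regular* if it and its field derivatives of each order are bounded by fixed polynomials in $n$ and $\max_e|\theta_e|$. It has *size* $A$ if $F/A$ is regular. It is *odd* if it changes sign when all spins and fields in $z$ do.

Let $\mu_q$ be the law of the record of one spin, with a uniform start and its own clock, in an external centred Gaussian field of covariance $\beta^2q(t,t')$. For regular $F$, Gaussian interpolation applied to $\ell F$ gives

$$
|\mu_q(F)-\mu_{q'}(F)|\le\mathbb E_{\rm clock}\Big[\mathrm{poly}(n)\sum_{e,e'}|q-q'|(e,e')\Big]. \tag{S2}
$$

Put $\Psi(q)(t,t')=\mu_q[x(t)x(t')]$. Let $\tau_t$ be the last update time up to $t$, or $0$ if there is none. For kernels with unit diagonal,

$$\Psi(q)(t,t')=\Pr(\tau_t=\tau_{t'})+\mathbb E\big[\mathcal T(q(\tau_t-,\tau_{t'}-));\ \tau_t\ne\tau_{t'},\ \tau_t\tau_{t'}>0\big].$$

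Here $\mathcal T(r)=\mathbb E\tanh(\beta Z)\tanh(\beta Z')$ for standard Gaussians of correlation $r$. As $|\mathcal T'|\le\beta^2$, the map $\Psi$ contracts the supremum norm. Let $c$ be its fixed point and $\mu=\mu_c$. The same construction with a Poisson clock on all of $\mathbb R$ defines $c_\infty$, which is positive and continuous in $\beta$.

Let $\mathcal G_i$ be generated by the couplings outside row and column $i$ and by the paths of the sites $j\ne i$. For $j\neq i$, let $\hat z_j$ be $z_j$ with the term $J_{ji}s_i$ removed from its fields. It is $\mathcal G_i$-measurable. Let $\nu_i$ be the law of $z_i$ given $\mathcal G_i$. Flipping spin $i$ together with row and column $i$ shows that $\nu_i$ is symmetric under $z\to-z$.

**Lemma 2.** *(a) $\sup_F|\nu_i(F)-\mu(F)|\prec N^{-1/2}$, where $F$ ranges over regular functions with given polynomial bounds.*

*(b) For a fixed site $j$ and a regular $F$, which may depend on $x_j$,*

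$$\frac1N\sum_{i\ne j}F(z_i)-\mu(F)\prec N^{-1/2}.$$

*Proof.* Let $q(t,t')=s(t)\cdot s(t')/N$, and let $q^{(i)}$ omit site $i$. We first prove both claims with $\mu_q$ in place of $\mu$.

Integrating over row and column $i$ gives $\nu_i(dz)\propto V(x)\,\mu_{q^{(i)}}(dz)$. Here $V(x)$ is the product over $l\ne i$ of the Gaussian averages of $\ell(z_l)/\ell(\hat z_l)$ over $J_{li}$, with site $i$ following the path $x$. Expand each factor to second order in $J_{li}$, and then remove the hats. Outside a negligible event, uniformly in $x$,

$$\log V(x)=\frac1{2N}\sum_{l\ne i}\Big[k(z_l,x)^2-\beta^2\sum_{e\in z_l}D_e\Big]+O_\prec(N^{-1/2}).$$

If $x$ is adapted to the run, this sum is a martingale with $O_\prec(N)$ increments of size $O_\prec(1)$. Then $\log V(x)\prec N^{-1/2}$.

We apply this to two paths. The first is $x_i$, whose conditional law is $\nu_i$. The second belongs to an extra spin with a fresh Gaussian row, which responds to the sites $l\ne i$ and acts on none. Its conditional law is $\mu_{q^{(i)}}$. Both laws therefore give negligible expected mass to $\{|\log V|>N^{\varepsilon-1/2}\}$. Hence $\|\nu_i-\mu_{q^{(i)}}\|_{\rm TV}\prec N^{-1/2}$. Truncating $n$ and the fields at $N^\varepsilon$, and using (S2), gives (a) for $\mu_q$.

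Next let $Y=N^{-1}\sum_{l\ne j}[F(z_l)-\mu_q(F)]$. For $i\neq j$, define a $\mathcal G_i$-measurable $Y_i$ by dropping the term $l=i$ and using $\hat z_l$ and $q^{(i)}$. Taylor expansion gives

$$Y-Y_i=\frac1N\sum_lJ_{li}a_l+O_\prec(1/N),$$

where the $a_l\prec1$ are determined by $\mathcal G_i$ and $x_i$. Given these data, the $J_{li}$ are independent. Each has a Gaussian density times a log-concave factor whose logarithmic derivative is at most $2n_l$ in modulus. So each has mean $O(n_l/N)$ and is sub-Gaussian on the scale $N^{-1/2}$. Thus $Y-Y_i\prec1/N$.

For even $p$, write $\mathbb EY^p=N^{-1}\sum_{i\ne j}\mathbb E[(F(z_i)-\mu_q(F))Y^{p-1}]$. Replace $Y$ by $Y_i$ and condition on $\mathcal G_i$. With $B=\|Y\|_{L^p}+1/N$, this gives $\mathbb EY^p\prec N^{-1/2}B^{p-1}+N^{-1}B^{p-2}$. Hence $Y\prec N^{-1/2}$.

Taking $F=x(t)x(t')$ shows that $q-\Psi(q)\prec N^{-1/2}$ at each pair of times. By Minkowski's inequality, $\Psi$ also contracts $\sup_{t,t'}\|\cdot\|_{L^p}$. So $q-c\prec N^{-1/2}$, and (S2) completes the proof. ∎

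## III. Decoupling one spin from the other runs

Consider runs $0,1,\dots,m$ with the same $J$, where $1\le m\le N^{1/3}$. Put $\delta=\sqrt{m/N}$, so that $m\delta\le1$. Let $S=(\sigma_i^b)$ be the array of final spins.

Fix $i$, and let $\omega\in\mathbb R^{2(N-1)}$ list row and column $i$ of $\sqrt NJ/\beta$. As in Talagrand's cavity interpolation [11], we give run $0$ its own copy $\omega'$, having correlation $\lambda$ with $\omega$. The resulting expectation is $\mathbb E_\lambda$, so $\mathbb E_1=\mathbb E$. Each run, together with its own couplings, has the same law for all $\lambda$.

Gradients $\nabla$ are taken in $\omega$ or $\omega'$ at fixed paths. For run $b$, put

$$v^b=\nabla\log L^b=N^{-1/2}\big(k(z_i^b,x_j^b),\ k(z_j^b,x_i^b)\big)_{j\ne i},\qquad W^b=-\nabla^2\log L^b .$$

Given the couplings, $\sqrt Nv^b$ is centred and isotropic. The matrix $W^b$ is block diagonal. Its row block is $\beta^2N^{-1}\sum_{e\in z_i^b}D_e\,s^b(e)s^b(e)^{\mathsf T}$, and its column block is diagonal with entries $O_\prec(1/N)$.

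We use test functions of two forms:

$$\Phi=\phi(S)\qquad\text{or}\qquad\Phi=\sum_{b\ge1}\phi_b(S)\,h(z_i^b),$$

with $h$ regular and $|\phi|\le1$. Write $\|\Phi\|_*^2=\mathbb E(\Phi^2+|\phi|^2)$. For $F=F(z_i^0)$, define

$$\mathcal D^pF=\frac{\nabla^p(L^0F)}{L^0},\qquad \mathcal D^p\Phi=\frac{\nabla^p(L^1\cdots L^m\Phi)}{L^1\cdots L^m}.$$

Explicitly,

$$\mathcal DF=N^{-1/2}\big(F'(z_i^0,x_j^0),\ F(z_i^0)\,k(z_j^0,x_i^0)\big)_{j\ne i},\qquad F'(z,x')=\beta\sum_ex'(e)\Big(\frac{\partial F}{\partial\theta_e}+u_eF\Big).$$

Averaging over the record of site $i$ leads to two operators and a vector,

$$(\rho F)(x')=\mu[F'(\cdot,x')],\qquad(\kappa F)(z)=\mu[k(z,\cdot)F],\qquad y_F=N^{-1/2}\big(\rho F(x_j^0),\ \kappa F(\hat z_j^0)\big)_{j\ne i}.$$

**Lemma 3.** *Let $F$ be odd and have size $O_\prec(A)$ under every $\mathbb E_\lambda$. It may depend on the data $\mathcal G_i$ of all runs. Then*

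$$
\mathbb E[F\Phi]=\mathbb E_0[F\Phi]+\mathbb E[\mathcal DF\cdot\mathcal D\Phi]+O_\prec(A\delta^2)\|\Phi\|_* . \tag{S3}
$$

*If $A=1$ and $F$ depends only on the data $\mathcal G_i$ of run $0$, then (S3) also holds with $y_F$ in place of $\mathcal DF$.*

*Proof.* Let $y,y'$ be determined by the couplings and run $0$, with norms $O_\prec(1)$. For $b\geq1$, isotropy bounds $y\cdot v^b$ and $y\cdot\nabla h(z_i^b)$ by $O_\prec(N^{-1/2})$. It bounds $y^{\mathsf T}W^by'$ and $y^{\mathsf T}\nabla^2h(z_i^b)y'$ by $O_\prec(1/N)$. The variables $y\cdot v^b$ are conditionally independent and centred, so their sum is $O_\prec(\delta)$. The product rule and Cauchy–Schwarz in $b$ give

$$
y\cdot\mathcal D\Phi=O_\prec(\delta)(|\Phi|+|\phi|),\qquad y^{\mathsf T}\mathcal D^2\Phi\,y'=O_\prec(\delta^2)(|\Phi|+|\phi|). \tag{S4}
$$

For $\psi(\lambda)=\mathbb E_\lambda[F\Phi]$, Gaussian integration by parts gives

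$$\psi'=\mathbb E_\lambda[\mathcal DF\cdot\mathcal D\Phi],\qquad\psi''=\mathbb E_\lambda\operatorname{Tr}(\mathcal D^2F\,\mathcal D^2\Phi).$$

The first formula with $F=1$, applied to $|\phi|^2$ and $\Phi^2$, yields

$$\frac d{d\lambda}\mathbb E_\lambda|\phi|^2\prec\delta\,\mathbb E_\lambda|\phi|^2,\qquad \frac d{d\lambda}\mathbb E_\lambda\Phi^2\prec m\delta\,\mathbb E_\lambda|\phi|^2 .$$

Hence $\mathbb E_\lambda(\Phi^2+|\phi|^2)\prec\|\Phi\|_*^2$ for all $\lambda$.

Let $\mathcal Y$ be the list consisting of the row vectors $N^{-1/2}s^0(e)$, for $e\in z_i^0$, and the column part of $v^0$. It has $O_\prec(1)$ members, each of norm $O_\prec(1)$. The matrix $\mathcal D^2F$ is a combination of $yy'^{\mathsf T}$ with $y,y'\in\mathcal Y$ and coefficients $O_\prec(A)$, plus a diagonal matrix with entries $O_\prec(A/N)$. By (S4), $\psi''\prec A\delta^2\|\Phi\|_*$. Up to this error, $\psi(1)-\psi(0)$ equals both $\psi'(1)$ and $\psi'(0)$. The first choice is (S3).

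For the last claim we use $\psi'(0)$. Replacing $z_j^0$ by $\hat z_j^0$ changes $\mathcal DF$ by $O_\prec(N^{-1/2})$ in norm. At $\lambda=0$, the record $z_i^0$ has law $\nu_i$ given $\mathcal G_i$, $\omega$ and the other runs. Moreover, $\mathcal D\Phi$ depends on this record only through $\sigma_i^0$.

The hatted vector is even in $z_i^0$, so conditioning on $\sigma_i^0$ does not change its $\nu_i$-average. By Lemma 2(a), this average is within $O_\prec(N^{-1/2})$ of $y_F$ in norm. Thus (S4) gives

$$\psi'(0)=\mathbb E_0[y_F\cdot\mathcal D\Phi]+O_\prec(\delta^2)\|\Phi\|_* .$$

Finally, $\frac d{d\lambda}\mathbb E_\lambda[y_F\cdot\mathcal D\Phi]=\mathbb E_\lambda[y_F^{\mathsf T}\mathcal D^2\Phi\,v^0]\prec\delta^2\|\Phi\|_*$, so $\mathbb E_0$ can be replaced by $\mathbb E$. ∎

## IV. Self-consistent equations for the hidden overlaps

A *feature* is a sum of functions of three types, with deterministic weights:

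$$\text{(i)}\ \int x(t)\,w(dt),\qquad\text{(ii)}\ \sum_ew(t_e)u_e,\qquad\text{(iii)}\ w\,\eta,\quad\eta=\tanh\theta(T)-\gamma\theta(T).$$

Its norm is the sum of the total variation, the supremum and the modulus of the respective weights. A feature $f$ of bounded norm is odd and regular, and the vector $f^b=(f(z_j^b))_j$ is isotropic. The final spin $\sigma=x(T)$ is a feature of type (i).

Under $\mu$, the outcomes are independent given the clock and the field. This gives three properties.

- The operator $\rho$ annihilates types (ii) and (iii). It maps $x(t)$ to $g\,\mathbb E[x(\tau_t-);\tau_t>0]$, averaged over an independent clock. So it preserves type (i) and contracts its norm by $g$.
- The operator $\kappa$ maps any feature $f$ to type (ii), with weight $\beta\mu[x(t-)f]$. If $f$ has type (ii), this weight is $g\,\mathbb E[w(\tau_{t-});\tau_{t-}>0]$, again a contraction by $g$.
- If $f$ has type (i), then $\mu(f\,\kappa h)=\mu(h\,\rho f)$.

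Define the overlaps

$$Q_b(f,h)=\frac{f^0\cdot h^b}N,\qquad\Xi_b(f,h)=Q_b(f,h)-Q_b(\rho f,\rho h)-Q_b(\kappa f,\kappa h).$$

The observed overlap is $q_b=Q_b(\sigma,\sigma)$.

**Lemma 4.** *Uniformly over features of bounded norm,*

$$\big\|\,\mathbb E\big[\Xi_b(f,h)-\mu(f\sigma)\mu(h\sigma)\,\Xi_b(\sigma,\sigma)\,\big|\,S\big]\big\|_{L^2}\prec\sqrt m/N .$$

*Proof.* By bilinearity and the symmetry between runs $0$ and $b$, it suffices to treat the case $\mu(f\sigma)=0$.

Let $p_i=\nu_i(f\sigma)$ in run $0$, so $p_i\prec N^{-1/2}$ by Lemma 2. Apply Lemma 3 to $F_i=f-p_i\sigma$ and $\Phi_i=\sum_b\phi_bh_i^b$. Since $\nu_i(F_i)=\nu_i(\sigma F_i)=0$, the term $\mathbb E_0[F_i\Phi_i]$ vanishes. By (S4), we may replace $y_{F_i}$ by $y_f$ without hats. Writing $k^d_{ij}=k(z_i^d,x_j^d)$, we obtain

$$
\begin{aligned}
\mathbb E[f_i^0\Phi_i]=\mathbb E\sum_b\phi_b\Big\{&p_i\sigma_i^0h_i^b+\frac1N\sum_{j\ne i}\big[(\rho f)_j^0\,h'(z_i^b,x_j^b)+(\kappa f)_j^0\,k_{ji}^bh_i^b\big]\\
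&+\frac{h_i^b}N\sum_{j\ne i}\sum_{d\ne0,b}\big[(\rho f)_j^0k_{ij}^d+(\kappa f)_j^0k_{ji}^d\big]\Big\}+O_\prec(\delta^2)\|\Phi_i\|_* .
\end{aligned}
$$

We average over $i$ and treat the four terms in turn.

1. The vector $(p_i\sigma_i^0)_i$ has norm $O_\prec(1)$ and is independent of $h^b$ given $J$. So the first term averages to $O_\prec(1/N)$.

2. Apply Lemma 2(b) to $h'(\cdot,x_j)$, and to $x(e)h$ for each event $e$ of site $j$. The averages over $i$ of $h'(z_i^b,x_j^b)$ and $k_{ji}^bh_i^b$ are then $(\rho h)_j^b$ and $(\kappa h)_j^b$, up to error vectors of norm $O_\prec(1)$. These errors are independent of run $0$ given $J$. So the second term averages to $Q_b(\rho f,\rho h)+Q_b(\kappa f,\kappa h)+O_\prec(1/N)$.

3. Given $J$, the matrices $k^d$ are independent and centred, so $\|\sum_{d\ne0,b}k^d\|_F\prec N\sqrt m$. Isotropy in runs $0$ and $b$ bounds the average of the third term by $O_\prec(\sqrt m/N)$.

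4. The Gram matrix of $h^1,\dots,h^m$ has diagonal entries $O_\prec(N)$ and other entries $O_\prec(\sqrt N)$. Its norm is therefore $O_\prec(N)$, and $N^{-1}\sum_i\|\Phi_i\|_*^2\prec\mathbb E|\phi|^2$.

Altogether,

$$\mathbb E\sum_b\phi_b\,\Xi_b(f,h)\prec\delta^2(\mathbb E|\phi|^2)^{1/2}.$$

Choose $\phi_b=\mathbb E[\Xi_b(f,h)|S]$. This vector has norm $O_\prec(\delta)$, so truncating it to $|\phi|\le1$ has a negligible effect. We get $\mathbb E|\phi|^2\prec\delta^4$, and the $m$ components contribute equally. ∎

These equations can be solved by telescoping. Since $\rho\kappa=0$,

$$\sum_{l\ge0}\Xi_b(\kappa^lh,\kappa^lh)=Q_b(h,h)-Q_b(\rho h,\rho h).$$

Sum this over $h=\rho^{l'}f$, and use $\mu(\sigma\,\kappa^lh)=\mu(h\,\rho^l\sigma)$. The norms decay geometrically, so the errors in Lemma 4 are summable. With an error $O_\prec(\sqrt m/N)$ in $L^2$,

$$
\mathbb E[Q_b(f,f)|S]\simeq\chi_T(f)\,\mathbb E[\Xi_b(\sigma,\sigma)|S],\qquad\chi_T(f)=\sum_{l,l'\ge0}\big[\mu(\rho^{l'}f\cdot\rho^l\sigma)\big]^2. \tag{S5}
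$$

We next show that $\chi_T(\sigma)=\chi+O(N^{-10})$. For parallel updates, $c$ is the identity on integer times and $\rho^l\sigma=g^lx(T-l)$. So $\chi_T(\sigma)=\sum_{l\le T}g^{4l}$.

For sequential updates,

$$\mu(\rho^l\sigma\cdot\rho^{l'}\sigma)=g^{l+l'}\,\mathbb E\big[c(T-\Gamma_l,T-\Gamma'_{l'});\ \Gamma_l,\Gamma'_{l'}<T\big].$$

We have $\Pr(\tau_t=0)=e^{-t}$ and $\mathbb E[e^{-\tau_t/2};\tau_t>0]\le2e^{-t/2}$. As $2+6\beta^2\le3$, the map $\Psi$ preserves the inequality $|q(t,t')-c_\infty(t-t')|\le3e^{-\min(t,t')/2}$. So $c$ satisfies it too. The last display thus differs from its stationary value by at most $3g^{l+l'}(2^l+2^{l'})e^{-T/2}$, which is summable.

For $f=\sigma$, the left side of (S5) is $q_b$. Therefore $\mathbb E[\Xi_b(\sigma,\sigma)|S]\simeq q_b/\chi$. Equivalently, $R_b=Q_b(\rho\sigma,\rho\sigma)+Q_b(\kappa\sigma,\kappa\sigma)$ satisfies

$$
\big\|\mathbb E[R_b|S]-a\,q_b\big\|_{L^2}\prec\sqrt m/N . \tag{S6}
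$$

## V. The conditional law of a snapshot

For the equilibrium model, let $S$ consist of $m+1$ Boltzmann samples and put $R_b=\beta^2q_b$. Then (S6) holds trivially.

**Lemma 5.** *In all three models, if $|\phi(S)|\le1$ and $\phi$ does not depend on $\sigma_i^0$, then*

$$\mathbb E[\sigma_i^0\phi]=\mathbb E\Big[\phi\sum_{b\ge1}\sigma_i^bR_b\Big]+O_\prec(\delta^2)\|\phi\|_{L^2}.$$

*Proof for the asymmetric models.* Put $y=y_\sigma$. Hats change $\sqrt Ny$ by a vector of norm $O_\prec(1)$, so $\sqrt Ny$ is isotropic. By symmetry $\mathbb E_0[\sigma_i^0\phi]=0$. Lemma 3 therefore gives $\mathbb E[\sigma_i^0\phi]=\sum_b\mathbb E[\phi\,y\cdot v^b]$, up to the allowed error.

For $w=(w^{\rm row},w^{\rm col})$, define the odd function

$$F_w^b(z)=N^{-1/2}\sum_{j\ne i}\big[w_j^{\rm row}k(z,x_j^b)+w_j^{\rm col}k(\hat z_j^b,x)\big].$$

For fixed $w$ it has size $O_\prec(N^{-1/2}|w|)$. For the row part, this follows from the bound on $\sup_t|w^{\rm row}\cdot s^b(t)|$. For the column part, note that $x$ is constant on at most $n+1$ intervals. The partial sums in time of $\sum_jw_j^{\rm col}\sum_{e\in z_j^b}u_e$ are uniformly $O_\prec(|w|)$, by the martingale maximal inequality. Hats change them by $O_\prec(1)\sum_j|w_j^{\rm col}J_{ji}|\prec|w|$.

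Isotropy of $\sqrt Ny$ and of the features of run $b$ gives

$$y\cdot v^b=F_y^b(z_i^b)+O_\prec(1/N),\qquad\mu(\sigma F_y^b)=R_b+O_\prec(1/N).$$

Put $G_w^b=F_w^b-\mu(\sigma F_w^b)\sigma$. It remains to show that $\sum_b\mathbb E[\phi\,G_y^b(z_i^b)]\prec\delta^2\|\phi\|_{L^2}$.

Apply (S3) with run $b$ in the role of run $0$ and with $A=N^{-1/2}$. By Lemma 2(a), each $\mathbb E_0$ term is $O_\prec(1/N)\|\phi\|_{L^2}$. These terms and the remainders sum to the allowed error. Let $B^b$ be the linear map $w\mapsto\mathcal DG_w^b$, which depends only on $J$ and run $b$. It now suffices to prove

$$
\Big\|\sum_{b\ge1}\sum_{d\ne b}v^d\cdot B^by\Big\|_{L^2}\prec\frac mN . \tag{S7}
$$

The vector $B^bw$ is a combination of the list $\mathcal Y$ of run $b$, with coefficients $O_\prec(N^{-1/2}|w|)$. So every term of (S7) is $O_\prec(1/N)$. This settles the $m$ terms with $d=0$.

Let $\bar B=\langle B^b\rangle$, so that $\|\bar B\|\prec N^{-1/2}$. Given $J$ and run $0$, the variable $v^d\cdot(B^b-\bar B)y$ is centred in each of the runs $b,d\geq1$. Terms with different unordered pairs $\{b,d\}$ are therefore orthogonal, and their sum is $O_\prec(m/N)$ in $L^2$.

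The rank and Frobenius norm of $B^b$ are $O_\prec(1)$. Hence so is its nuclear norm, and so is that of $\bar B$. Combined with the operator bound, this gives $\|\bar B\|_F^2\prec N^{-1/2}$ and $|\bar By|\prec N^{-3/4}$. The remaining sum is

$$(m-1)\sum_{d\ge1}v^d\cdot\bar By\prec m\delta N^{-3/4}\le m/N .$$

*Proof for the equilibrium model.* Now $\omega$ lists only row $i$, and $L^b$ is the Boltzmann probability of sample $b$. Then

$$v_j^b=\beta N^{-1/2}(\sigma_i^b\sigma_j^b-C_{ij}).$$

By Lemma 1, $\|C\|\le9$, the vector $\sqrt Nv^b$ is centred and isotropic, and $\|W^b\|\le9\beta^2/N$. So (S4) holds for $\Phi=\phi$. The proof of (S3) applies to $F=\sigma_i^0$, with $\mathcal Y=\{v^0\}$ and with $W^0$ expanded in its eigenbasis. The $\mathbb E_0$ term again vanishes by symmetry. Finally,

$$\sigma_i^0\,v^0\cdot v^b=\frac{\beta^2}N\sum_{j\ne i}(\sigma_j^0-\sigma_i^0C_{ij})(\sigma_i^b\sigma_j^b-C_{ij})=\beta^2\sigma_i^bq_b+O_\prec(1/N).\qquad∎$$

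**Proof of Theorem 1.** Let $r_i$ be the conditional mean of $\sigma_i^0$ given the rest of $S$. In the Hopfield model (1), the corresponding mean is $\tanh H_i$, where

$$H_i=\frac aN\sum_b\sigma_i^b\sum_{j\ne i}\sigma_j^b\sigma_j^0=a\sum_b\sigma_i^bq_b+O(\delta^2).$$

The normalised Gram matrix $(\sigma^b\cdot\sigma^d/N)$ is within $O_\prec(m/\sqrt N)$ of the identity in operator norm. Together with (S6), this gives

$$\sum_i\mathbb E\Big(\sum_b\sigma_i^b\big(\mathbb E[R_b|S]-aq_b\big)\Big)^2\prec N\delta^4 .$$

Apply Lemma 5 with $\phi=(r_i-H_i)/(m+1)$ and sum over $i$. We obtain $\sum_i\mathbb E(r_i-H_i)^2\prec N\delta^4=m^2/N$.

Moreover, $\sum_iH_i^2\prec m$ and $\max_i|H_i|\prec m/\sqrt N$. So $\sum_iH_i^6\prec m^5/N^2\le m^2/N$, and

$$
\sum_i\mathbb E(r_i-\tanh H_i)^2\prec m^2/N . \tag{S8}
$$

We now use approximate tensorisation of entropy [12]. If $\pi(s)\propto\exp(s^{\mathsf T}As/2)$ with $A$ positive semidefinite and $\|A\|<1$, then every law $\nu$ on $\{\pm1\}^N$ satisfies

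$$\mathrm{KL}(\nu\|\pi)\le\frac1{1-\|A\|}\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(s_i|s_{-i})\,\|\,\pi(s_i|s_{-i})\big).$$

Take $\pi$ to be (1), and $\nu$ the law of $\sigma^0$ given $\sigma^1,\dots,\sigma^m$. Outside negligible events, $\|A\|\le(1+a)/2$ and $|H_i|\le1$. On those events, all the divergences are polynomially bounded. The $i$th divergence is at most $(r_i-\tanh H_i)^2\cosh^2H_i$. So (S8) gives $\mathbb E\,\mathrm{KL}(\nu\|\pi)\prec m^2/N$.

The first snapshot is exactly uniform, by the symmetry under flipping a spin with its row and column. The chain rule thus bounds the total divergence by $O_\prec(M^3/N)$. Pinsker's inequality, and the $O(N^{-3})$ cost of replacing each snapshot by a run, complete the proof. ∎

For $M=2$, (1) is a high-temperature Curie–Weiss model, in which $\sqrt Nq_1$ is asymptotically Gaussian with variance $\chi$. Fourth moments are bounded by Lemma 1. So $\mathbb E\operatorname{tr}C^2=N\,\mathbb Eq_1^2\to\chi$, as stated after (2).

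## VI. Distinguishing the three dynamics

We prove Theorem 2. Constants in $O(\cdot)$ are now independent of $\beta$, and we omit terms that vanish in probability as $N\to\infty$.

### Sampling error

Given $J$, the statistics $U_2$ and $U_3$ have means $\operatorname{tr}C^2$ and $\operatorname{tr}C^3$. By the moment bounds of Section I, the kernel of $U_2$ has second moment $O(1)$, and that of $U_3$ has second moment $O(N)$. The conditional means of the latter, given one or two samples, are $s^{\mathsf T}C^2s/N$ and $(s\cdot s')(s^{\mathsf T}Cs')/N$. Both have second moment $O(1)$. Hoeffding's variance formula gives

$$\operatorname{Var}U_2=O(1/M),\qquad\operatorname{Var}U_3=O(1/M+N/M^3).$$

The matrix $\Delta=C-1$ has zero diagonal. It therefore suffices to evaluate

$$
\Lambda_J=\frac{\operatorname{tr}C^3-(\operatorname{tr}C^2)^3}{(\operatorname{tr}C^2-1)^3}=\frac{\operatorname{tr}\Delta^3-3(\operatorname{tr}\Delta^2)^2}{(\operatorname{tr}\Delta^2)^3}-1 . \tag{S9}
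$$

In each case below, the denominator stays bounded away from zero at fixed small $\beta$.

Let $\mathcal O$ delete the diagonal of a matrix, and write $\|A\|_2^2=\operatorname{tr}AA^{\mathsf T}$. Lemma 1 and (S1) give $\|\langle\bar s\bar s^{\mathsf T}\rangle\|=O(\beta^2)$.

### Equilibrium

Brennecke, Schertzer, Xu and Yau [13] prove that $\|C-(1+\beta^2-J)^{-1}\|\to0$ in probability for $\beta<1$. The semicircle law then gives $\operatorname{tr}C^2\to(1-\beta^2)^{-1}$ and $\operatorname{tr}C^3\to(1-\beta^2)^{-3}$. Hence $\Lambda_J\to0$.

### Parallel updates

Stationarity gives $\Delta=\mathcal O\langle\bar s\bar s^{\mathsf T}\rangle$, so $\|\Delta\|=O(\beta^2)$. Also $\langle(\bar s_i-\theta_i)^2\rangle=O(\beta^6)$. Cauchy–Schwarz, applied row by row, gives

$$\|\langle\bar s\bar s^{\mathsf T}\rangle-JCJ^{\mathsf T}\|_2=O(\beta^4).$$

Thus $\|\Delta-(JJ^{\mathsf T}-\beta^2)\|_2=O(\beta^4)$. The second and third central moments of the Marchenko–Pastur law both equal $1$. So $\operatorname{tr}\Delta^2=\beta^4(1+O(\beta^2))$ and $\operatorname{tr}\Delta^3=\beta^6(1+O(\beta^2))$, which gives the claim.

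### Sequential updates

Let $R=\langle(\bar s-\gamma\theta)s^{\mathsf T}\rangle$. We first show that this nonlinear residual is small.

Under $\mu$, Gaussian integration by parts shows that $\eta$ is uncorrelated with the field at every time. Hence

$$\mu[\eta\,x(t)]=\mu\big[\eta\,(\tanh\theta(\tau_t)-\gamma\theta(\tau_t));\ \tau_t>0\big].$$

Its modulus is at most $\mu(\eta^2)=O(\beta^6)$. Since $\rho\eta=0$, we get $\chi_T(\eta)=O(\beta^{12})$. Equation (S5) with $m=1$ now gives

$$\mathbb E\|R\|_2^2=N\,\mathbb E[Q_1(\eta,\eta)\,q_1]+o(1)=O(\beta^{12})+o(1).$$

So $\|R\|_2=O(\beta^6)$ with probability at least $1/2$. We work on this event first.

Put $X=J/\beta$ and $\alpha=g/2$. Stationarity gives $\Delta=\frac12\mathcal O\langle\bar ss^{\mathsf T}+s\bar s^{\mathsf T}\rangle$. Hence $\|\Delta\|=O(\beta)$ and

$$\Delta=\alpha\,\mathcal O(X+X^{\mathsf T}+X\Delta+\Delta X^{\mathsf T})+\tfrac12\mathcal O(R+R^{\mathsf T}).$$

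Iteration gives $\|\Delta-\sum_{l=1}^4\alpha^l\Delta_l\|_2=O(\beta^5)$, where $\Delta_1=X+X^{\mathsf T}$ and $\Delta_{l+1}=\mathcal O(X\Delta_l+\Delta_lX^{\mathsf T})$.

We use two standard facts on Gaussian matrices [14]. The normalised trace of a word in $X$ and $X^{\mathsf T}$ converges to the number of non-crossing pairings that join each $X$ to an $X^{\mathsf T}$. The diagonal of the word approaches this number times the identity in $\|\cdot\|_2$, by orthogonal invariance. The missing diagonal of $X$ is $o(1)$ in operator norm and affects neither fact.

With $B_l=\sum_j\binom ljX^j(X^{\mathsf T})^{l-j}$, we obtain

$$\Delta_1=B_1,\qquad\Delta_2=B_2-2,\qquad\Delta_3=B_3-2B_1,\qquad\Delta_4=B_4-2B_2-2 .$$

Counting pairings gives the following traces.

| $\Delta_1^2$ | $\Delta_2^2$ | $\Delta_1\Delta_3$ | $\Delta_1^2\Delta_2$ | $\Delta_1^2\Delta_4$ | $\Delta_1\Delta_2\Delta_3$ | $\Delta_2^3$ |
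|---|---|---|---|---|---|---|
| 2 | 6 | 2 | 4 | 6 | 15 | 14 |

Traces of odd total degree vanish. Therefore

$$\operatorname{tr}\Delta^2=2\alpha^2+10\alpha^4+O(\beta^6),\qquad\operatorname{tr}\Delta^3=12\alpha^4+122\alpha^6+O(\beta^7).$$

Substituting in (S9) gives $\Lambda_J=(122-120)/8-1+O(\beta)=-3/4+O(\beta)$.

It remains to raise the probability from $1/2$ to $1-o(1)$, which follows once $\operatorname{tr}C^2$ and $\operatorname{tr}C^3$ concentrate. We may use the correlation matrix at time $T$. Let $v$ be the gradient of $\log L$ in all the standardised couplings. For $l=2,3$, the derivative of $\operatorname{tr}C^l$ in a unit direction $w$ is

$$\frac lN\operatorname{Cov}\big(s^{\mathsf T}C^{l-1}s,\ w\cdot v\big).$$

For good $J$, Lemma 1 bounds the variance of the first argument by $O(N)$. The martingale isometry bounds that of the second by $9\beta^2T/N$. For other $J$, the derivative is polynomially bounded. The Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}C^l)=O(T/N^2)$.

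Choosing $\beta_1$ small enough separates the three values of $\Lambda$ and completes the proof of Theorem 2. ∎

## References

[1] S. L. Dettmer, H. C. Nguyen and J. Berg, *Network inference in the non-equilibrium steady state*, arXiv:1607.07715.

[2] S. L. Dettmer and J. Berg, *Inferring the parameters of a Markov process from snapshots of the steady state*, arXiv:1707.04114.

[3] C. Godrèche and A. J. Bray, arXiv:0911.4011; C. Godrèche, *Rates for irreversible Gibbsian Ising models*, arXiv:1302.5279.

[4] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[5] A. Crisanti and H. Sompolinsky, Phys. Rev. A **37**, 4865 (1988).

[6] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, Random Struct. Algorithms **49**, 503 (2016); T. Jiang and D. Li, J. Theor. Probab. **28**, 804 (2015).

[7] S. Bubeck and S. Ganguly, *Entropic CLT and phase transition in high-dimensional Wishart matrices*, Int. Math. Res. Not. (2018).

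[8] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489; see also D. G. Clark, L. F. Abbott and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[9] D. Bakry and M. Émery, *Diffusions hypercontractives*, Séminaire de Probabilités XIX (1985).

[10] S. Aida and D. Stroock, Math. Res. Lett. **1**, 75 (1994).

[11] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).

[12] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, *Entropic independence I*, arXiv:2106.04105; for the tensorisation form see H. Lee, *Parallelising Glauber dynamics*, arXiv:2307.07131.

[13] C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, arXiv:2212.14476, Theorem 1.1.

[14] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).
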